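# Error-driven Ageing and Coarsening in a Networked Minority Game with Biased Initial Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that transmission errors can prevent a population playing the Minority Game on a random network from ever settling into a periodic pattern. We take two strategies per agent, a fixed mean degree, a large population and a tie-breaking bias in the initial scores. At memory $m=2$, for an interval of error probabilities and an open set of biases which includes arbitrarily small ones, the outcome series cycles through its ferromagnetic and antiferromagnetic branches in epochs whose lengths double. The time-averaged volatility then has no limit. In a second interval, and for another open set of biases, the series coarsens, with domains growing like $t^{1/2}$. Neither behaviour occurs at $m=1$.

---

The Minority Game (MG) [1] is a standard model of adaptive agents competing for a limited resource. Its collective behaviour is usually summarized by time averages, above all the volatility $\sigma_D$ of the excess demand. For a large population with a short memory there is good reason to trust such averages. Jefferies, Hart and Johnson [2] found that the game works off even a large bias in its initial scores, and then follows a periodic Eulerian Trail through the space of histories. They anticipated aperiodic motion in the opposite regime, where the strategy allocation is strongly disordered.

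Choe, Johnson and Hui [3] let the agents copy their neighbours on a network, with each copied action inverted with probability $q$. In simulations at memory $m=1$, raising $q$ replaced the Eulerian Trail by a ferromagnetic branch ($\dots0000\dots$ or $\dots1111\dots$) or an antiferromagnetic one ($\dots0101\dots$). They described the change by a single critical curve, using the Crowd-Anticrowd theory [4]. Every state in this picture is periodic. But once the errors have destroyed the Eulerian Trail, does the population have to choose a branch at all?

We show that it does not. For a large population with tie-breaking initial scores, the critical curve opens into a band. Outside the band, and also inside it when $m=1$, the outcome series becomes periodic. At $m=2$ the band contains a *coarsening* state and an *ageing* state. In the latter, the population keeps returning to all three branches of Ref. [3], and $\sigma_D$ does not exist as a time average. At large mean degree, coarsening extends to every $m\ge2$ and ageing to every even $m$. The closest precedent we know is Shapley's example in fictitious play [5], where a specially chosen cyclic payoff matrix produces geometrically growing runs. Here the payoff is the ordinary minority rule, and the cycle comes from unbiased copying errors.

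The model is that of Ref. [3]. An odd number $N$ of agents are linked in pairs independently with probability $p=\lambda/N$, where $\lambda>0$ is fixed. At each timestep every agent takes an action $\pm1$. The excess demand is $D(t)=n_{-1}(t)-n_{+1}(t)$, and the winning action is $w(t)=\operatorname{sgn}D(t)$, recorded as outcome 1 if positive and 0 if negative. The history $\mu(t)$ lists the last $m$ outcomes, oldest first.

A strategy $a$ assigns an action $a_\mu$ to each history, so there are $M=2^{2^m}$ strategies. Each agent draws two of them, independently and uniformly. A strategy gains a point for each correct prediction and loses one otherwise. An agent whose best strategy scores strictly higher than all those of his neighbours is *immune*, and plays it. Every other agent is *exposed*: he takes the action of his neighbours' best strategy, inverted independently with probability $q$.

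As in Ref. [2], we allow biased initial scores. Strategy $a$ starts with the score $a\cdot h$, and we call $h\in\mathbb R^{2^m}$ the *field*. Its score at time $t$ is then $a\cdot U(t)$, where

$$U_\mu(t)=h_\mu+\sum_{t'<t,\ \mu(t')=\mu}w(t').\tag{1}$$

Throughout, $h$ is *generic*: no nontrivial combination of its components with coefficients $0,\pm1$ is an integer. Distinct strategies then never tie. Almost every field is generic, however weak, but $h=0$ is excluded. The observables are the magnetization and the fluctuation of $D$ about its optimal value zero,

$$\overline w(T)=\frac1T\sum_{t<T}w(t),\qquad \sigma_D^2(T)=\frac1T\sum_{t<T}D(t)^2 .\tag{2}$$

We begin with the Crowd-Anticrowd counting of Refs. [3,4], in a form which is exact as $N\to\infty$. Call $v_\mu=|U_\mu|$ the *weight* of history $\mu$, and $\operatorname{sgn}U_\mu$ its *favoured* action. Label a strategy by the set $X$ of histories on which it opposes the favoured action. Its score is $\sum_\mu v_\mu-2\sum_{\mu\in X}v_\mu$. The $K$'th best strategy is therefore the set $X_K$ with the $K$'th smallest total weight. Its complement, the anticorrelated strategy, has rank $M+1-K$.

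The probability that an agent's neighbours hold only strategies among the $j$ worst tends to $G_j=\exp[-\lambda(1-j^2/M^2)]$. Consider the strategy which has exactly $j$ others below it. The limiting fractions of immune and exposed agents who use it are

$$I_j=\frac{2j+1}{M^2}\,G_j,\qquad E_j=\frac{(j+1)^2}{M^2}\,(G_{j+1}-G_j).\tag{3}$$

Put $\theta=2q-1$. The net Crowd minus the net Anticrowd at rank $K\le M/2$ is

$$\nu_K=(I_{M-K}-\theta E_{M-K})-(I_{K-1}-\theta E_{K-1}).\tag{4}$$

For the current history $\mu$, let $F=\{K\le M/2:\mu\in X_K\}$. The mean action per agent, measured along the favoured action, is

$$d_F=\sum_{K=1}^{M/2}\nu_K-2\sum_{K\in F}\nu_K .\tag{5}$$

Both $I_j$ and $E_j$ increase strictly with $j$. Pairing each $X\not\ni\mu$ with $X\cup\{\mu\}$ therefore gives $d_F=B_F-\theta C_F$ with $B_F,C_F>0$. Each of the finitely many possible sets $F$ thus has its own *threshold* $\theta_F=B_F/C_F>0$. We always assume that $\theta$ is not a threshold. Since the minority wins, we obtain a deterministic *limit game*:

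(1) If $\theta>\theta_F$, the history is *reinforced*. Its favoured action wins, and $v_\mu\to v_\mu+1$.

(2) If $\theta<\theta_F$, the history is *reversed*. The other action wins, and $v_\mu\to|v_\mu-1|$. The favoured action changes only if $v_\mu$ was below 1.

In the limit game, $D^2/N^2$ means $d_F^2$. We need two lemmas, whose proofs are postponed to the end. The first connects the limit game to a finite population.

**Lemma A.** *Fix $m,\lambda,q,h$, the initial history and $\epsilon>0$. There is $\kappa>0$ such that the following holds with probability tending to one as $N\to\infty$. For all $t\le e^{\kappa N}$, the outcomes coincide with those of the limit game, and $|D(t)|/N$ is within $\epsilon$ of $|d_F|$. If $q=1$, this holds for all $t$.*

The second describes the rule in certain *windows*, meaning nonempty open intervals of $\theta$. Call a history *dominant* if its weight exceeds the sum of all the other weights. We abbreviate $F=\{5,8\}$ to $58$ in subscripts, and similarly for other sets.

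**Lemma B.** *(a) For all $m$ and $\lambda$, $\theta_{\{M/2\}}<\theta_\emptyset$.*

*(b) For $m=2$ and every $\lambda$, there is a window in which a history is reversed exactly when it is dominant.*

*(c) For $m=2$, order the weights as $v_1<v_2<v_3<v_4$. For every $\lambda$ there is a window $\mathcal A$ in which a history is reversed exactly when it is the heaviest and*

$$v_4>\min(v_1+v_2,\ v_2+v_3-v_1).\tag{6}$$

*In this window $d_{47}<d_{58}<0$. For a nonempty open interval of $\lambda$, it contains $\theta=1$.*

*(d) Fix $m$ and $2\le n\le M/2$. For all sufficiently large $\lambda$, there is a window in which $\mu$ is reversed exactly when at least $n$ sets of histories have total weight below $v_\mu$. All thresholds tend to zero as $\lambda\to\infty$.*

Only $\theta\le1$ is physical, so a very sparse network cannot reach these windows. A small mean degree is enough, however. At $\lambda=2$, evaluating Eqs. (3)–(5) places $\mathcal A$ at approximately $0.7500<q<0.7524$, and the window in (b) at approximately $0.7625<q<0.7645$.

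Let $\theta_-$ and $\theta_+$ be the smallest and largest thresholds. By Lemma B(a), they bound a band of positive width. We first identify where the periodic picture is correct.

**Theorem 1.** *In the limit game, the outcome series eventually repeats an Eulerian Trail if $\theta<\theta_-$, and in particular if $q\le1/2$. It is eventually periodic, with period at most $2^m$, if $\theta>\theta_+$. For $m=1$ it is also eventually periodic inside the band.*

*Proof.* Below the band every visit is a reversal. The weight of a repeatedly visited history falls below 1, after which its outcomes alternate. If a history is visited infinitely often, so are both its successors, and hence so are all histories. From some time on, each history therefore uses its two exits in turn. Such a rotor walk, on a strongly connected directed graph with equal in- and out-degrees, eventually repeats an Eulerian circuit [6]. This is the mechanism of Ref. [2].

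Above the band no favoured action ever changes, so each history has a fixed successor.

For $m=1$ the heavier history has $F=\emptyset$ and the lighter has $F=\{2\}$. Inside the band, the heavier is reversed and the lighter is reinforced. A favoured action can change only when both weights are below 1. There are finitely many such states, so infinitely many changes force a recurrence. Otherwise the favoured actions are eventually fixed, and each step moves the difference of the weights by one unit in the direction of zero. The history and this difference then form a finite deterministic system. ∎

One more bit of memory changes the conclusion.

**Theorem 2 (coarsening).** *Let $m=2$ and let $\theta$ lie in the window of Lemma B(b). Alternatively, let $m\ge2$, let $\lambda$ be large, and let $\theta$ lie in the window of Lemma B(d) with $n=M/2$. Suppose that initially every history favours its own last outcome, and none is dominant. Then the limit game produces alternating runs of 0's and 1's, the $j$'th of which has length $2(m-1)j+O(1)$.*

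The run in progress at time $t$ thus has length asymptotic to $2\sqrt{(m-1)t}$. For $m=2$, a field drawn uniformly from $[-R,R]^4$ meets the hypothesis with probability $\frac1{16}(1-\frac4{24})=\frac5{96}$, for every $R>0$.

*Proof.* In both windows, exactly the dominant histories are reversed. We claim by induction that no history is dominant when the game enters it.

While the claim holds, a stay at $0^m$ or $1^m$ raises that weight until it is dominant, and ends with one reversal which undoes the last increment. The game then passes through $m-1$ mixed histories to the other constant history. In particular, a completed stay lowers no weight.

The claim follows at once for a first visit. It also follows for a return to a constant history, which was not dominant when it was left. Between two visits to a mixed history $\mu$, a constant history has finished a stay with weight above $v_\mu-1$, and another mixed history has been reinforced to a weight above 1. Hence $\mu$ is not dominant either.

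Let $x_j$ be the weight of the constant history at the end of the $j$'th stay. Let $W_j=W_1+(m-1)(j-1)$ be the total weight of the mixed histories during that stay. Then $x_j-x_{j-1}-W_j\in(-1,0)$. The stay lasts $x_j-x_{j-2}+2=W_j+W_{j-1}+O(1)$ steps, which gives the result. ∎

Our main result concerns the window $\mathcal A$.

**Theorem 3 (ageing).** *Let $m=2$ and $\theta\in\mathcal A$, and start from the history $01$. There is an open set $\mathcal H$ of fields, independent of $\lambda$ and $q$, which contains arbitrarily small fields and occupies a fraction at least $1/32-o(1)$ of $[-R,R]^4$ as $R\to\infty$. For each $h\in\mathcal H$:*

*(i) The limit game eventually cycles through epochs of the form*

$$00\dots0,\qquad 0101\dots,\qquad 11\dots1,\qquad 1010\dots.$$

*For some $A>0$, the $n$'th ferromagnetic epoch lasts $3A2^n+O(n)$ steps, and the following antiferromagnetic epoch lasts $6A2^n+O(n)$ steps.*

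*(ii) In the limit game, $\limsup\overline w(T)=1/6$ and $\liminf\overline w(T)=-1/6$, and $\sigma_D(T)/N$ has no limit.*

*(iii) Let $q=1$, with $\lambda$ in the interval of Lemma B(c). With probability tending to one as $N\to\infty$, neither $\overline w(T)$ nor $\sigma_D(T)$ converges as $T\to\infty$ in the $N$-agent game itself.*

*Proof.* Write $x,b,c,z$ for the weights of $00,01,10,11$. We use fields with $h_{00},h_{01}<0<h_{10},h_{11}$. Reinforcement then keeps the game on whichever of the three branches it occupies. Reversals produce the moves

$$00\to01,\qquad 01\to11,\qquad 11\to10,\qquad 10\to00.$$

Every weight reversed below exceeds 1, so the favoured actions never change. Exchanging the outcomes 0 and 1 is a mirror symmetry, which swaps $x\leftrightarrow z$ and $b\leftrightarrow c$.

Call a state *regular* if, up to this symmetry, the history is $10$ and

$$s:=x>2,\qquad L:=z>s+1,\qquad 0<c-b<1,\qquad c<L+1.\tag{7}$$

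We first show that one regular state leads to another, and then that regular states are reached.

From (7), the game alternates between $10$ and $01$. At $01$ we have $b<c$, so there is no reversal. At $10$ the difference $c-b$ always has its initial value. If $c$ is the heaviest weight, then $v_1=s$ and $\{v_2,v_3\}=\{L,b\}$. The inequalities $c>L+b-s$ and $c>s+b$ both fail, so Eq. (6) reduces to $c>s+L$. The game therefore exits to $00$ with

$$s+L-1<c<s+L,\qquad 0<b-c<1 .$$

Now $x$ grows while $L<c<b$ stay fixed. We have $b<b+c-L<L+c$, because $c>L$ and $b<2L$. The reversal thus occurs as soon as $x>b+c-L$. It leaves $x=L'$, where

$$L'=L+2s+e,\qquad -3<e<1.\tag{8}$$

Since $L'>L+1$ and $b<L'+1$, the new state is the mirror image of (7), with $(s,L)$ replaced by $(L,L')$.

Under this map, $s+L$ becomes $2(s+L)+e$. As $s+L>5$ initially, $s_n+L_n=3A2^n+O(1)$ for some $A>0$. Also $L-2s$ becomes $-(L-2s)+e$, so $L_n-2s_n=O(n)$. Put $u=A2^n$. Up to errors $O(n)$, the $n$'th ferromagnetic epoch raises one weight from $u$ to $4u$, while the other ferromagnetic weight is $2u$ and $b=c=3u$. The next epoch raises $b$ and $c$ from $3u$ to $6u$. This proves (i) from any regular state.

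There have been $O(n)$ reversals by this time, so $T=x+b+c+z+O(n)$. Equation (1) gives $T\overline w(T)=z-x+O(1)$. When the growing ferromagnetic weight equals $ru$, we therefore have

$$\overline w=\pm\frac{r-2}{r+8}+o(1),\qquad 1\le r\le4,$$

with a sign that alternates with $n$. In the antiferromagnetic epoch $|\overline w|$ falls from $1/6$ to $1/9$. This gives the limits $\pm1/6$.

For the volatility, note that whenever Eq. (6) fails, the eight lightest sets are

$$\emptyset,\ \{1\},\ \{2\},\ \{3\},\ \{4\},\ \{1,2\},\ \{1,3\},\ \{1,4\}.$$

The heaviest history then has $F=\{5,8\}$, and the second heaviest has $F=\{4,7\}$. While the ferromagnetic weight passes from $3.1u$ to $3.9u$, every step has $D^2/N^2=d_{58}^2$. While $b$ and $c$ pass from $4.1u$ to $5.9u$, the values $d_{58}^2$ and $d_{47}^2$ alternate. The averages over these two intervals differ by Lemma B(c), and each interval occupies a fixed positive fraction of the elapsed time. A convergent running average would force the two to have the same limit. This proves (ii). Lemma A, with $\epsilon$ small enough to preserve the gap, gives (iii).

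Let $\mathcal H$ be the set of generic fields with the chosen signs which lead to a regular state. It is open, because reaching that state involves finitely many strict inequalities. To see that it contains small fields, take

$$(h_{00},h_{01},h_{10},h_{11})=\varepsilon\,(-3,-7,6,5),\qquad 0<\varepsilon<1/21 .$$

This field is generic. Applying Eq. (6) step by step, the integer parts of $(x,b,c,z)$ after the first eight reversals are

$$(0,0,1,0),\ (0,0,1,1),\ (0,0,0,1),\ (1,0,0,1),$$
$$(1,2,3,1),\ (1,2,3,3),\ (1,4,4,3),\ (5,4,4,3).$$

The last state has history $01$ and $b-c=\varepsilon$, so it is regular.

For large fields, suppose that initially all weights exceed 13, that $|b-c|>13$, and that $\lfloor b-c\rfloor$ is even. Together with the signs, these conditions select a fraction $1/32-o(1)$ of the cube. Define $\Delta=b-c$ at the histories $00$ and $01$, and $\Delta=b-c-1$ at $10$ and $11$. The move $01\to11$ lowers $\Delta$ by 2, the move $10\to00$ raises it by 2, and no other move changes it. The mirror symmetry sends $\Delta$ to $-1-\Delta$. We may therefore assume that the game starts at $01$ or $10$ with $\Delta=\delta+2k$, where $0<\delta<1$ and $k\ge6$.

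While $\Delta>0$, the history $10$ is never the heaviest when it is visited. Every epoch ends, because the growing weights eventually satisfy Eq. (6). The game thus makes exits $01\to11$ at $\Delta=\delta+2k,\dots,\delta+2,\delta$. Meanwhile $x$ is fixed and $c$ does not decrease. The sum $b+c$, measured just before each exit, does not decrease either, since $c$ is reinforced between exits.

We claim that $b>x+4$ at the last exit. If not, then $b+c<2x+8$ at every exit. At the exit with $\Delta=\delta+12$ this gives $c<x-2$, while $b>x$ because $b$ is the heaviest weight. The following stay at $11$ can end only when

$$z>\min\{c+\min(x,b-1),\ x+b-1-c\}>x+11 ,$$

and so it leaves $z>x+10$. At the next exit $\Delta<11$, which gives $b<x+9.5<z$. This contradicts $b$ being the heaviest.

The stay at $11$ after the last exit therefore ends with $z>b-1>x+2$ and $z>c-1$. The history is then $10$, with $c-b=1-\delta$. This state is regular. ∎

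Ageing is not confined to $m=2$, and the growth factor need not be rational.

**Theorem 4.** *Let $m$ be even, let $\lambda$ be large, and let $\theta$ lie in the window of Lemma B(d) with $n=M/4+1$. For a nonempty open set of fields, the limit game started from $(10)^{m/2}$ cycles through the same branches as in Theorem 3. The ratio of successive ferromagnetic epoch lengths tends to $1+\sqrt2$, and $\overline w(T)$ has no limit.*

*Proof.* Let every history favour the outcome of two steps earlier. Let $x,b,c,z$ be the weights of the *core* histories $0^m,(01)^{m/2},(10)^{m/2},1^m$, and let $W$ be the total weight of the rest. A non-core history lighter than all core histories has at most $M/16$ sets below it, so it is reinforced. As $m$ is even, reversals then connect the core histories just as for $m=2$, through $m-2$ intermediate steps.

For a core history $\mu$, let $\tau_4<\tau_5$ be the fourth and fifth smallest subset sums of the other three core weights. Each subset of the core extends to $M/16$ sets of histories. Hence $\mu$ is reinforced if $v_\mu<\tau_5$, and reversed if $v_\mu>\max(\tau_5,\tau_4+W)$.

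Choose the field so that

$$s:=x>W+2m,\qquad L:=z>2s,\qquad s<b<c<\min(b+1,\ s+L).\tag{9}$$

Over the next two epochs $W$ grows by $2(m-2)$, so the non-core histories remain lighter than the core ones. In the antiferromagnetic epoch $b<c$, so $b$ is always reinforced. The weight $c$ is reinforced if $c<s+L$, and reversed if $c>s+L+W$. The exit leaves $s+L-1<c<s+L+W$ and $0<b-c<1$.

At $0^m$ we have $\tau_4=b$ and $\tau_5=L+c>\tau_4+W$. That epoch therefore ends with $x=L'\in(L+c-1,L+c)$. The mirror image of (9) now holds with $(L,L')$ in place of $(s,L)$.

It follows that $L_{n+1}=2L_n+L_{n-1}+O(n)$ and $L_{n+1}>2L_n$. Hence $L_n=A(1+\sqrt2)^n+O(n)$ with $A>0$. At the ends of the ferromagnetic epochs, $\overline w$ alternates in sign and its magnitude tends to $1/(3+\sqrt2)$. ∎

Two technical points remain. The first is the passage to finite $N$.

*Proof of Lemma A.* Define the type of an agent as his own two strategies together with the set of strategies held by his neighbours. There are finitely many types. Two given agents are linked or share a neighbour with probability $O(1/N)$, and their types are asymptotically independent. By Chebyshev's inequality, the fraction of each type converges in probability. The fractions in Eq. (3) therefore converge simultaneously for all rankings of the strategies.

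We may take $\epsilon<\min_F|d_F|$. With probability tending to one, the network and strategies are such that the conditional mean of $D/N$ is within $\epsilon/2$ of $-d_F\operatorname{sgn}U_\mu$ in every state. The errors are independent, so Hoeffding's inequality bounds the chance of a further deviation $\epsilon/2$ by $2e^{-\epsilon^2N/8}$ per step. A union bound gives the claim with $\kappa=\epsilon^2/16$. At $q=1$ the actions are deterministic, so there is no further deviation. ∎

The second is the ordering of the thresholds. For parts (a)–(c), we find an integral representation to which the classical single-sign-change argument of total positivity [7] applies. This handles every $\lambda$ at once.

*Proof of Lemma B.* Put $\eta=\lambda/M^2$, and let $\xi$ be a centred Gaussian variable of variance $2\eta$. Differentiating $\langle e^{j\xi}\rangle=e^{\eta j^2}$ in $j$, and using $M^2(I_j+E_j)=(j+1)^2G_{j+1}-j^2G_j$, we get

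$$I_j-\theta E_j=\frac{e^{-\lambda}}{M^2}\Big\langle e^{j\xi}\Big[(1+\theta)\Big(1+\frac\xi\eta\Big)-\theta\,(e^\xi-1)\frac{\xi^2-2\eta}{4\eta^2}\Big]\Big\rangle .$$

Insert this in Eq. (4) and combine $\xi$ with $-\xi$. With $\rho=(M-1)/2$, the result is

$$\nu_K=\int_0^\infty f_K\,H(\xi)\,[1+\theta-\theta J(\xi)]\,d\xi,\qquad f_K=\frac{\sinh[(M+1-2K)\xi/2]}{\sinh(\xi/2)}.\tag{10}$$

Here $H>0$ is the Gaussian density multiplied by $4e^{-\lambda}M^{-2}\sinh(\xi/2)\,[\sinh\rho\xi+(\xi/\eta)\cosh\rho\xi]$, and

$$J(\xi)=\frac{\xi^2-2\eta}{4\eta^2}\cdot\frac{\sinh(\xi/2)}{\xi/2}\cdot\frac{\cosh(M\xi/2)}{\cosh\rho\xi}\cdot\Big(\frac1\eta+\frac{\tanh\rho\xi}{\xi}\Big)^{-1}.$$

The last three factors are positive and increasing. Thus $J$ is negative for $\xi<\sqrt{2\eta}$, and then increases to infinity. For $\theta>0$, the square bracket in Eq. (10) changes sign exactly once, from positive to negative, at some point $\xi_0$.

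Each $f_K$ is a polynomial in $\zeta=2\cosh\xi-2$ with positive coefficients: if $k=M/2-K$, then $f_K=\sum_{l=0}^k\frac{2k+1}{2l+1}\binom{k+l}{2l}\zeta^l$. Write $\nu[Q]$ for the integral (10) with a polynomial $Q$ in place of $f_K$. Then $d_F=\nu[Q_F]$, where $Q_F=\sum_Kf_K-2\sum_{K\in F}f_K$.

Suppose that $Q_F$ has positive coefficients. Suppose also that the ratios of the coefficients of $Q$ to those of $Q_F$ are non-increasing with the degree, and not all equal. Then $Q/Q_F$ is strictly decreasing for $\zeta>0$, as one sees by expanding $Q'Q_F-QQ_F'$. If $r$ is its value at $\xi_0$, then $Q-rQ_F$ has the same sign as the square bracket. Hence

$$\nu[Q]=\nu[Q-rQ_F]>0\qquad\text{at }\theta=\theta_F.\tag{11}$$

(a) The set $F=\emptyset$ occurs for a dominant history, and $F=\{M/2\}$ for one just short of dominance. Apply Eq. (11) with $F=\emptyset$ and $Q=f_{M/2}=1$. At $\theta_\emptyset$ it gives $d_{\{M/2\}}=-2\nu_{M/2}<0$, as required.

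(c) For $m=2$ the relevant coefficients, in order of increasing degree, are as follows.

| Polynomial | Coefficients |
|---|---|
| $Q_\emptyset$ | 64, 336, 672, 660, 352, 104, 16, 1 |
| $Q_{5}$ | 50, 308, 658, 658, 352, 104, 16, 1 |
| $Q_{58}$ | 48, 308, 658, 658, 352, 104, 16, 1 |
| $f_8$ | 1 |
| $f_7-f_8$ | 2, 1 |
| $f_6-f_7$ | 2, 4, 1 |
| $f_5-f_6$ | 2, 9, 6, 1 |
| $f_4-f_6$ | 4, 25, 26, 9, 1 |
| $f_4+f_7-f_5-f_8$ | 4, 17, 20, 8, 1 |
| $f_3+f_6-f_5-f_8$ | 8, 46, 71, 43, 11, 1 |
| $f_2+f_6+f_7-f_5-f_8$ | 13, 83, 176, 155, 65, 13, 1 |

Each of the last eight rows, padded with zeros, has non-increasing ratios to $Q_{58}$. At $\theta=\theta_{58}$, Eq. (11) therefore gives

$$\min(\nu_4,\nu_5)>\nu_6>\nu_7>\nu_8>0,$$
$$\min(\nu_4+\nu_7,\ \nu_3+\nu_6,\ \nu_2+\nu_6+\nu_7)>\nu_5+\nu_8 .\tag{12}$$

At this point $d_F=2(\nu_5+\nu_8-\sum_{K\in F}\nu_K)$.

Number the histories by increasing weight. The sets $\{1\}$ and $\{2\}$ have ranks 2 and 3. The rank of $\{3\}$ is 4 or 5, that of $\{1,2\}$ is 4, 5 or 6, and that of $\{1,3\}$ is 6 or 7. For $\mu=1,2,3$ respectively, $\sum_{K\in F}\nu_K$ is therefore at least

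$$\nu_2+\nu_6+\nu_7,\qquad \nu_3+\nu_6,\qquad \min(\nu_4,\nu_5)+\nu_7 .$$

By Eq. (12), $d_F<0$ in each case, so all these thresholds lie below $\theta_{58}$.

For $\mu=4$, the rank of $\{4\}$ is at least 5. The next set containing 4 is $\{1,4\}$, whose rank is at least 8. So $F$ contains at most one of $5,6,7$, and possibly 8. By Eq. (12), $\theta_F>\theta_{58}$ unless $F=\{5,8\}$. That case occurs exactly when $v_4<v_1+v_2$ and $v_1+v_4<v_2+v_3$. Taking $\mathcal A$ to run from $\theta_{58}$ to the next threshold gives the rule (6).

The quantity $d_{58}-d_{47}=2(\nu_4+\nu_7-\nu_5-\nu_8)$ is affine in $\theta$. It is positive at $\theta_{58}$, and also at $\theta_5$ by comparing its row with $Q_5$. Since $\mathcal A\subseteq(\theta_{58},\theta_5)$, we have $d_{47}<d_{58}<0$ throughout $\mathcal A$.

The thresholds are continuous in $\lambda$. They tend to infinity as $\lambda\to0$ by Eq. (3), and to zero as $\lambda\to\infty$ by part (d). The midpoint of $\mathcal A$ therefore equals 1 for some $\lambda$, and $1\in\mathcal A$ for all nearby $\lambda$.

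(b) The polynomials $f_8,f_7,f_6,f_5$ have coefficients $(1)$, $(3,1)$, $(5,5,1)$ and $(7,14,7,1)$. Comparison with $Q_\emptyset$ shows that $\nu_5,\dots,\nu_8>0$ at $\theta_\emptyset$. Every nonempty $F$ belonging to the heaviest history thus has $\theta_F<\theta_\emptyset$. The thresholds of the other histories lie below $\theta_{58}$, by (c). Hence $\theta_\emptyset$ is strictly the largest threshold, and the required window lies just below it.

(d) As $\lambda\to\infty$, Eq. (3) shows that $I_j/I_{j+1}\to0$ and $E_j/E_{j+1}\to0$. It also shows that $E_j/I_j=o(E_{M-1}/I_{M-1})$ for $j<M-1$. Since $1\notin F$, every threshold is asymptotic to $I_{M-1}/E_{M-1}$, which tends to zero.

At any threshold, therefore, $\nu_K\sim I_{M-K}$ for $2\le K\le M/2$. These terms are positive, and each is negligible compared with its predecessor. Equation (5) then shows that $\min F<\min F'$ implies $\theta_F<\theta_{F'}$ for large $\lambda$, where $\min\emptyset=\infty$. Finally, $\min F>n$ holds exactly when at least $n$ sets are lighter than $\{\mu\}$. ∎

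We close with the scope of these results. The windows are narrow, and we make no claim that they can be resolved at the size $N=101$ used in Ref. [3]. For $q<1$, the aperiodic motion of a finite population is established only up to times exponential in $N$. We have not treated exactly zero initial scores, where ties change the number of immune agents. Within these limits, a population driven by errors at a constant rate need not have any stationary level of fluctuations. This bears on the proposal of Ref. [3] to control fluctuations by tuning the error rate, because the ageing window lies inside the band where Crowds and Anticrowds cancel.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] P. Jefferies, M. L. Hart and N. F. Johnson, *Deterministic dynamics in the Minority Game*, Phys. Rev. E **65**, 016105 (2002); cond-mat/0103259.

[3] S. C. Choe, N. F. Johnson and P. M. Hui, *Error-driven global transition in a competitive population on a network*, Phys. Rev. E **70**, 055101 (2004); cond-mat/0405037.

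[4] M. Hart, P. Jefferies, N. F. Johnson and P. M. Hui, Physica A **298**, 537 (2001).

[5] L. S. Shapley, *Some topics in two-person games*, in *Advances in Game Theory* (Princeton University Press, 1964); see also A. Gaunersdorfer and J. Hofbauer, Games Econ. Behav. **11**, 279 (1995).

[6] V. B. Priezzhev, D. Dhar, A. Dhar and S. Krishnamurthy, Phys. Rev. Lett. **77**, 5079 (1996); A. E. Holroyd, L. Levine, K. Mészáros, Y. Peres, J. Propp and D. B. Wilson, *Chip-firing and rotor-routing on directed graphs*, arXiv:0801.3306.

[7] S. Karlin, *Total Positivity* (Stanford University Press, 1968).
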